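# DELAY-INDEPENDENT CONVERGENCE RATES OF NONOVERLAPPING SHARED-MEMORY MULTISPLITTING FOR SYMMETRIC SINGULAR M-MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence theorems for asynchronous iterations on singular M-systems usually assume bounded delays, and the known deterministic rate bounds deteriorate exponentially with the delays. We prove a rate that depends neither on the delays nor on the relative speeds of the processors. The matrix $A$ is symmetric and irreducible, the processors own disjoint sets of unknowns, and each update uses data read after the previous update of the same processor. The methods covered include point Jacobi with any damping factor in $(0,1)$, and diagonally shifted block Jacobi with exact solves or with any number of inner Gauss–Seidel sweeps. Call a round any period in which every processor updates at least once. Then the maximum norm error is reduced by $2^{-s}$ within $O(s\gamma^{-1}\log 2\chi)$ rounds. Here $\gamma$ is the spectral gap of the underlying synchronous splitting, $\chi$ is the trace of $A$ divided by its least positive eigenvalue, and the constant depends only on the damping or shift. The same bound holds for damped Jacobi on irreducible nonsingular symmetric diagonally dominant matrices with arbitrary signs.

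**Key words.** asynchronous iteration, unbounded delays, two-stage iteration, multisplitting, pseudocontractions, singular M-matrices, spectral gap

**AMS subject classifications.** 15B48, 65F10, 65Y05

## 1. Introduction

Symmetric singular M-matrices arise from Neumann and periodic boundary value problems, from electrical networks and, after scaling, from reversible Markov chains. A system $Ax=b$ is solved asynchronously in order to avoid waiting for the slowest processor. This is worthwhile only if convergence does not become much slower as a result. For nonsingular M-matrices there is a classical guarantee. Chazan and Miranker [10] proved convergence of chaotic relaxation, and Baudet [3] showed, with no bound on the delays, that each period in which all components are recomputed from fresh data gains the synchronous convergence factor. The proof uses a contraction in a weighted maximum norm, and a singular system has no such contraction.

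For singular systems, Lubachevsky and Mitra [14] proved convergence under bounded delays. Su and Bhaya [18] introduced *pseudocontractions*, which are nonexpansive operators that strictly decrease the distance to the solution set, and used them to prove convergence of two-stage and asynchronous multisplitting methods. Their asynchronous theorem assumes a bound on the delays and on the number of steps between two updates by the same processor, and it gives no rate. Bertsekas and Tsitsiklis [5, Chapter 7] showed that unrestricted delays can cause divergence, even for a symmetric matrix of order two. The general rate bounds, such as that of Nedić and Ozdaglar [17], are exponentially small in both the delay bound and the order of the matrix.

Better rates are known under random scheduling. Avron, Druinsky, and Gupta [1] and Carson and Ma [9] obtain rates that depend on a delay bound, and Elboim, Peres, and Peretz [12] treat Poisson clocks without delays. For adversarial scheduling without delays, the closest result is that of Coppersmith, Tetali, and Winkler [11]. They bound, in terms of hitting times, how long two random walks on a graph can be kept apart. The maximal hitting time is at least of the order of the number of vertices, even when the synchronous iteration converges in a few steps.

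In this paper we bound the convergence time by the spectral gap, for symmetric matrices and nonoverlapping damped or shifted splittings. Besides the requirement that no processor stops, the only assumption on the schedule is that a processor reads its data after delivering its previous result. This is how a shared-memory program, or the host computer scheme described in [7, 18], naturally operates. It allows arbitrarily large delays and arbitrarily unequal speeds. It is not implied by a delay bound, so our hypotheses and those of [18] are not comparable. To our knowledge, no spectral gap bound was previously known in this setting, even for zero delays with rounds of unbounded length.

Section 2 proves a general contraction theorem in a seminorm lying between the maximum norm and the energy norm. Section 3 applies it to block Gauss–Seidel relaxation in an arbitrary order. Section 4 contains the main result, Theorem 4.1, which is proved by rewriting the asynchronous iteration as an iteration without delays on a subdivided graph. Section 5 treats matrices with arbitrary signs, and section 6 examines the hypotheses and the form of the bound.

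## 2. Restricted relaxations and a general contraction theorem

Let $e$ be the vector of ones and $e_i$ the $i$th unit vector. Absolute values and the relation $\ge$ are understood entrywise, and $X\succeq Y$ means that $X-Y$ is positive semidefinite. We write $\|v\|_X^2=v^TXv$ and

$$\operatorname{dist}(z)=\min_\alpha\|z-\alpha e\|_\infty=\tfrac12\big(\max_u z_u-\min_u z_u\big).$$

A *Laplacian* is a symmetric irreducible matrix $L$, of order at least two, with nonpositive off-diagonal entries and $Le=0$. A *Stieltjes matrix* is a symmetric positive definite matrix $H$ with nonpositive off-diagonal entries. Such a matrix satisfies $H^{-1}\ge0$ and $\|\,|v|\,\|_H\le\|v\|_H$, and its Schur complements are Stieltjes; see, e.g., [6].

Let $L$ be a Laplacian with index set $V$, and fix a partition of $V$. To each part $S$ attach a set $P\subset V\setminus S$, possibly empty, and a Stieltjes matrix $H$ indexed by $\Omega=S\cup P$, such that

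$$H-L_{\Omega\Omega}\ge0,\qquad H\succeq L_{\Omega\Omega}. \tag{2.1}$$

Vectors indexed by a subset of $V$ are extended by zero. Given $z\in\mathbb R^V$, put

$$\tilde z=z-H^{-1}(Lz)_\Omega .$$

The *relaxation* of $S$ replaces $z$ by the vector $Qz$ that equals $\tilde z$ on $S$ and $z$ elsewhere. Thus the values computed on $P$ are discarded, as in restricted Schwarz methods [8, 16]. The *defect* of this step is $\|(\tilde z-z)_P\|_\infty$, or zero if $P$ is empty. A finite sequence of relaxations is *complete* if every part occurs in it.

Let $R$ be the restriction to $\Omega$ and let $B=HR-RL$. Then

$$B\ge0,\qquad Be=He,\qquad \tilde z_\Omega=H^{-1}Bz. \tag{2.2}$$

Hence $Q$ is a stochastic matrix and $He\ge0$. Let $F_S=H_{SS}-H_{SP}H_{PP}^{-1}H_{PS}$, and let $\widehat F$ be the block diagonal matrix with blocks $F_S$. It is Stieltjes. Moreover $\widehat Fe\ge0$, since $F_Se=(He)_S-H_{SP}H_{PP}^{-1}(He)_P$. Let $\hat\gamma>0$ satisfy

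$$\hat\gamma\,\min_\alpha\|\psi-\alpha e\|_{\widehat F}^2\le\|\psi\|_L^2\qquad\text{for all }\psi\in\mathbb R^V. \tag{2.3}$$

The minimizer $\alpha=e^T\widehat F\psi/e^T\widehat Fe$ lies between the least and the greatest component of $\psi$.

**Assumption.** In this section $\operatorname{tr}L=1/2$. This loses no generality, because multiplying $L$ and all the matrices $H$ by one positive number changes neither the relaxations nor $\hat\gamma$.

On $e^\perp$ we use the norm $\|h\|_1$ and the norm

$$\|h\|_*=(h^TL^+h)^{1/2}=\max\{h^T\psi:\|\psi\|_L\le1\},$$

where $L^+$ is the pseudoinverse. The vector $\psi=\operatorname{sign}h$ has $\|\psi\|_L^2\le2\operatorname{tr}L=1$, so $\|h\|_1\le\|h\|_*$. For $0<\theta\le1/8$ define

$$J(h)=\|h\|_1^{1-\theta}\|h\|_*^{\theta},\qquad |z|_\theta=\max_{0\ne h\in e^\perp}\frac{h^Tz}{J(h)} .$$

This construction is borrowed from the real interpolation method [4]. The seminorm $|\cdot|_\theta$ vanishes exactly on the multiples of $e$, and

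$$J(h)\ge\|h\|_1,\qquad |z|_\theta\le\operatorname{dist}(z). \tag{2.4}$$

We shall transport a test vector $h$ backward through a sequence of relaxations. It is helpful to regard $h$ as a distribution of positive and negative charges. Before its part is relaxed, a charge can disappear only by cancellation, which lowers $\|h\|_1$. If it survives, it is moved, which lowers $\|h\|_*$. The next two lemmas make this precise.

**LEMMA 2.1.** *For each part $S$ and each $h\in e^\perp$ there are $v\in\mathbb R^\Omega$ and $\eta_1,\eta_2\ge0$ such that $h'=h-Lv$ satisfies $\|h\|_1-\|h'\|_1=\eta_1+\eta_2$ and the following:*

(i) $\|v\|_H^2\le\|h\|_*^2-\|h'\|_*^2$.

(ii) *If the relaxation of $S$ at $z$ has defect at most $\delta$, then $h^TQz\le h'^Tz+\frac\delta2(\eta_1+\eta_2)$.*

(iii) *For every $\phi\ge0$, $\ \sum_{u\in S}|h_u|\phi_u\le\|v\|_H\|\phi_S\|_{F_S}+\eta_1\|\phi\|_\infty$.*

(iv) $\sum_{u\notin S}(|h_u|-|h'_u|)_+\le\eta_2$.

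*Proof.* Consider the vectors $q\in\mathbb R^\Omega$ such that $q_S=h_S$ and $q_u$ lies between $0$ and $h_u$ for $u\in P$. Take the unique one that minimizes $q^TH^{-1}q$, and put $v=H^{-1}q$. The optimality conditions give

$$q_uv_u\le0,\qquad (h_u-q_u)v_u\ge0\qquad(u\in P). \tag{2.5}$$

By the second inequality, $h^Tv\ge q^Tv=\|v\|_H^2$. Together with (2.1), this gives

$$\|h\|_*^2-\|h'\|_*^2=2h^Tv-v^TLv\ge\|v\|_H^2,$$

which is (i).

Define

$$\kappa=|q|-H|v|,\qquad \xi=|h-q|+B^T|v|-|h'| .$$

The off-diagonal entries of $H$ are nonpositive. Hence $(H|v|)_u\le q_u$ if $v_u\ge0$, and $(H|v|)_u\le-q_u$ if $v_u\le0$. This is a discrete form of Kato's inequality. It shows that $\kappa\ge0$ and, by the first inequality in (2.5), that $\kappa_u\ge2|q_u|$ for $u\in P$. Also $\xi\ge0$, because $h'=(h-q)+B^Tv$.

By (2.2), $e^TB^T|v|=e^TH|v|=\|q\|_1-\|\kappa\|_1$. Since $|h|=|q|+|h-q|$, it follows that

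$$\|\kappa\|_1+\|\xi\|_1=\|h\|_1-\|h'\|_1 .$$

Put $\eta_1=\|\kappa\|_1-\|q_P\|_1$ and $\eta_2=\|\xi\|_1+\|q_P\|_1$. Then $\|q_P\|_1\le(\eta_1+\eta_2)/2$.

From $q^T(\tilde z-z)=-v^TLz$ we obtain

$$h^TQz=h'^Tz-q_P^T(\tilde z-z)_P,$$

which proves (ii). For $u\notin S$ we have $|h_u|-|h_u'|\le|q_u|+\xi_u$, which proves (iv).

For (iii), extend $\phi_S$ to a vector $\tilde\phi$ on $\Omega$ by $\tilde\phi_P=-H_{PP}^{-1}H_{PS}\phi_S$. Then $\|\tilde\phi\|_H=\|\phi_S\|_{F_S}$, and $0\le\tilde\phi\le\|\phi\|_\infty e$ because $He\ge0$. Therefore

$$\sum_{u\in S}|h_u|\phi_u=|v|^TH\tilde\phi+(\kappa-|q_P|)^T\tilde\phi\le\|v\|_H\|\phi_S\|_{F_S}+\eta_1\|\phi\|_\infty .\qquad\square$$

Let the relaxations $Q_1,\dots,Q_p$ be applied in this order. Given $h\in e^\perp$, put $h^p=h$, and let $h^{s-1}$ be the vector obtained by applying Lemma 2.1 to $Q_s$ and $h^s$. Denote the total losses by

$$\ell_1=\|h\|_1-\|h^0\|_1\ge0,\qquad \ell_2=\|h\|_*^2-\|h^0\|_*^2\ge0 .$$

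**LEMMA 2.2.** *If the sequence is complete, then $h=g+f$ with $g,f\in e^\perp$ and*

$$\|g\|_*^2\le\ell_2/\hat\gamma,\qquad\|f\|_1\le2\ell_1 .$$

*Proof.* Fix $\psi\in\mathbb R^V$, let $\alpha$ be the minimizer in (2.3), and put $\phi=|\psi-\alpha e|$. Then $\|\phi\|_{\widehat F}^2\le\|\psi\|_L^2/\hat\gamma$ and $\|\phi\|_\infty\le2\operatorname{dist}(\psi)$.

Let $s(S)$ be the last step at which $S$ is relaxed. For $u\in S$,

$$|h_u|\le|h_u^{s(S)}|+\sum_{s>s(S)}\big(|h_u^s|-|h_u^{s-1}|\big)_+ .$$

Multiply by $\phi_u$ and sum over all $u$. Apply Lemma 2.1(iii) to the first terms and Lemma 2.1(iv) to the others. The numbers $\eta_1,\eta_2$ that occur add up to at most $\ell_1$. By Lemma 2.1(i), the numbers $\|v\|_H^2$ add up to at most $\ell_2$. The Cauchy–Schwarz inequality now gives

$$h^T\psi\le|h|^T\phi\le\ell_2^{1/2}\|\phi\|_{\widehat F}+\ell_1\|\phi\|_\infty\le(\ell_2/\hat\gamma)^{1/2}\|\psi\|_L+2\ell_1\operatorname{dist}(\psi).$$

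The right-hand side is the support function of the compact convex set of all sums $g+f$ with the stated bounds. Since $\psi$ is arbitrary, $h$ belongs to this set. □

**THEOREM 2.3.** *Let $0<\theta\le1/8$, $0<\varepsilon\le1-\theta$, and $m\ge|z|_\theta$. Let $z^+$ be obtained from $z$ by a finite sequence of relaxations, each with defect at most $2(1-\theta-\varepsilon)m$. Then $|z^+|_\theta\le m$. If the sequence is complete, then, whatever its length,*

$$|z^+|_\theta\le\Big(1-\frac\theta{16}\min\{\varepsilon,\hat\gamma\}\Big)m .$$

*Proof.* Fix $0\ne h\in e^\perp$, and put $\rho_1=\ell_1/\|h\|_1$ and $\rho_2=\ell_2/\|h\|_*^2$. By the weighted arithmetic–geometric mean inequality,

$$J(h^0)=(1-\rho_1)^{1-\theta}(1-\rho_2)^{\theta/2}J(h)\le\big(1-(1-\theta)\rho_1-\tfrac\theta2\rho_2\big)J(h).$$

Lemma 2.1(ii) gives $h^Tz^+\le mJ(h^0)+(1-\theta-\varepsilon)m\ell_1$. By (2.4), $\ell_1\le\rho_1J(h)$. Hence

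$$h^Tz^+\le\big(1-\varepsilon\rho_1-\tfrac\theta2\rho_2\big)mJ(h). \tag{2.6}$$

This proves the first assertion.

Now let the sequence be complete. If $\rho_1\ge\theta/16$ or $\rho_2\ge\hat\gamma/4$, then (2.6) gives the required bound on $h^Tz^+/J(h)$. Otherwise Lemma 2.2 gives $h=g+f$ with

$$\|g\|_*\le\tfrac12\|h\|_*,\qquad \|f\|_1\le\tfrac\theta8\|h\|_1 .$$

Consequently $\|g\|_1\le(1+\theta/8)\|h\|_1$ and $\|f\|_*\le\frac32\|h\|_*$. Thus

$$\frac{J(g)}{J(h)}\le(1-\theta)\Big(1+\frac\theta8\Big)+\frac\theta2\le1-\frac{3\theta}8,\qquad \frac{J(f)}{J(h)}\le\frac\theta8\Big(\frac{12}\theta\Big)^\theta\le\frac\theta4 .$$

The last step uses that $(12/\theta)^\theta$ increases on $(0,1/8]$ and that $96^{1/8}<2$. By the first assertion,

$$h^Tz^+\le m\big(J(g)+J(f)\big)\le(1-\theta/8)\,mJ(h).\qquad\square$$

## 3. Free-steering block Gauss–Seidel iterations

In this section and the next, $A\in\mathbb R^{n\times n}$ is a Laplacian, $\lambda$ is its least positive eigenvalue, and

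$$\chi=\operatorname{tr}A/\lambda\ \ge1 .$$

Thus $\chi$ is at most $n$ times the spectral condition number. For an unweighted graph, $\log2\chi=O(\log n)$. We take $b=0$, since the error in a consistent system obeys the homogeneous iteration. Then $\operatorname{dist}(x)$ is the maximum norm distance from $x$ to the solution set.

*Remark.* Suppose that an irreducible singular M-matrix can be made symmetric by positive row and column scalings. A further symmetric scaling by the positive null vector makes it a Laplacian. Our results therefore apply to such matrices, with correspondingly scaled splittings and a weighted maximum norm. The point Jacobi and block Gauss–Seidel methods are invariant under these scalings.

Partition the indices into at least two blocks $W$. Let $F$ be the block diagonal part of $A$, and let $\gamma$ be the least positive eigenvalue of $F^{-1}A$. Since $I-F^{-1}A$ is stochastic, $\gamma\le2$. One step chooses a block and replaces $x_W$ by $x_W-A_{WW}^{-1}(Ax)_W$. A *round* is a succession of steps, of any length, in which every block is chosen.

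**THEOREM 3.1.** *If $x$ is obtained from $x(0)$ by $t$ rounds, then*

$$\operatorname{dist}(x)\le\chi^{1/16}\,(1-\gamma/300)^t\operatorname{dist}(x(0)).$$

*Proof.* Scale $A$ so that $\operatorname{tr}A=1/2$. Apply Theorem 2.3 with $L=A$, $P=\emptyset$, $H=A_{WW}$, $\hat\gamma=\gamma$, $\theta=1/8$, and $\varepsilon=7/8$. All defects vanish, and $\min\{7/8,\gamma\}/128\ge\gamma/300$. So each round contracts $|\cdot|_\theta$ by the factor $1-\gamma/300$. Finally, $\|e_i-e_j\|_*^2\le2/\lambda=4\chi$, and hence $|x|_\theta\le\operatorname{dist}(x)\le\chi^{1/16}|x|_\theta$. □

In the terminology of [18], every product of $O(\gamma^{-1}\log2\chi)$ rounds is pseudocontractive in the maximum norm, with the uniform factor $1/2$.

## 4. Asynchronous two-stage multisplitting iterations

Let $U_1,\dots,U_r$, with $r\ge2$, partition $\{1,\dots,n\}$. Processor $l$ owns the components in $U_l$. An ordered pair $(i,j)$ is a *cut pair* if $i$ and $j$ have different owners and $c_{ij}=-a_{ij}>0$. Let $\Delta$ be the diagonal matrix whose $i$th entry is the sum of $c_{ij}$ over the cut pairs $(i,j)$. For a fixed $\tau\in(0,1)$, the outer splitting is the regular splitting

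$$A=M-N,\qquad M=\operatorname{diag}(A_{U_1U_1},\dots,A_{U_rU_r})+\tau\Delta . \tag{4.1}$$

For the inner stage, each $U_l$ is partitioned into one or more *cells* $W$. Each cell has a Stieltjes matrix $F_W$ with

$$F_W-M_{WW}\ge0,\qquad F_W\succeq M_{WW}. \tag{4.2}$$

Let $F=\operatorname{diag}(F_W)$, and let $\gamma$ be the least positive eigenvalue of $F^{-1}A$. Since $F-A\ge0$, we again have $\gamma\le2$. The following is an asynchronous two-stage method in the sense of Frommer and Szyld [13].

**ALGORITHM** (asynchronous two-stage multisplitting). Given $x(0)$, for $k=0,1,2,\dots$, a processor $l=l(k)$ does the following.

1. Set $y_j=x_j(k-d(k,j))$ for all $j$, and set $\hat x=x(k)$.
2. For each $W$ in an arbitrary finite list of cells of $U_l$, in which every cell of $U_l$ occurs, set
$$\hat x_W\leftarrow\hat x_W+F_W^{-1}(Ny-M\hat x)_W. \tag{4.3}$$
3. Set $x(k+1)=\hat x$.

The list may change with $k$. Three cases are of particular interest.

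- *Damped Jacobi* with any factor $\sigma\in(0,1)$. Take singletons $U_l$, $F=\operatorname{diag}(A)/\sigma$, one inner step, and $\tau=\min\{1/2,1/\sigma-1\}$.
- *Block Jacobi* with any shift $\tau'\Delta$, $\tau'>0$. Take one cell per processor, $F=\operatorname{diag}(A_{U_lU_l})+\tau'\Delta$, one inner step, and $\tau=\min\{1/2,\tau'\}$. The shift $\tau'=1$ is the one used in the $\ell_1$ smoothers of [2].
- *Inner Gauss–Seidel sweeps*, in any number and order. Take singleton cells and $F=\operatorname{diag}(M)$.

Let $p(k)=k'+1$, where $k'<k$ is the previous update by processor $l(k)$, and let $p(k)=0$ if there is none. Define the rounds by $k_0=0$ and

$$k_{t+1}=\min\big\{k:\{l(k_t),\dots,l(k-1)\}=\{1,\dots,r\}\big\}.$$

**THEOREM 4.1.** *Let $A$ be a Laplacian, and let the splittings satisfy (4.1) and (4.2). Suppose that*

(i) *every processor updates infinitely often;*

(ii) $p(k)\le k-d(k,j)\le k$ *for all $k$ and $j$.*

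*Then $x(k)$ converges to a solution $x^*$. There is a constant $C$, depending only on $\tau$, such that with $K=\lceil C\gamma^{-1}\log2\chi\rceil$, for all integers $s\ge0$ and $k\ge k_{sK}$,*

$$\operatorname{dist}(x(k))\le2^{-s}\operatorname{dist}(x(0)),\qquad \|x(k)-x^*\|_\infty\le2^{1-s}\operatorname{dist}(x(0)).$$

Condition (ii) allows different components to be read at different moments. It also allows the other processors to make any number of updates between a read and the corresponding write. If each processor delivers a result at least once every $T$ seconds, then $t$ rounds take at most $tT$ seconds.

*Remark.* Delay-independent bounds for workers with one task each are known for stochastic gradient methods [15]. There the step size is reduced as the number of workers or the delay grows. Here the damping is fixed.

For the proof put

$$\omega=\frac1{1+\tau}\in\Big(\frac12,1\Big),\qquad\beta=(1-\omega)^2,\qquad\zeta=\frac2{1-\omega}+\frac1{2\omega-1}.$$

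Then $M=A_0+\Delta/\omega$, where $A_0\succeq0$ is the matrix formed from the uncut edges. In particular $F\succeq\Delta/\omega$. Also

$$(Ny)_i=\sum_{j:\,(i,j)\text{ cut}}\frac{c_{ij}}\omega\big((1-\omega)y_i+\omega y_j\big). \tag{4.4}$$

**The subdivided graph.** Introduce a node $ij$ for every cut pair $(i,j)$. Replace the cut edge $\{i,j\}$ by the path

$$i\ \text{—}\ ji\ \text{—}\ ij\ \text{—}\ j\qquad\text{with weights}\qquad\frac{c_{ij}}{1-\omega},\quad\frac{c_{ij}}{2\omega-1},\quad\frac{c_{ij}}{1-\omega}.$$

The path has total resistance $1/c_{ij}$, and the node $ij$ lies at the fraction $\omega$ of it from $i$. Let $L$ be the Laplacian of the new graph. Then $\operatorname{tr}L\le\zeta\operatorname{tr}A$. We scale all matrices so that $\operatorname{tr}L=1/2$, and thus $1/\lambda\le2\zeta\chi$.

Write vectors on the new graph as $z=(x,w)$. The parts $S$ of section 2 are the single nodes $ij$ and the cells.

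*Reads.* For $S=\{ij\}$ take $P=\{ji\}$ and $H=L_{\Omega\Omega}$. Then $\tilde z$ interpolates linearly along the path:

$$\tilde w_{ij}=(1-\omega)x_i+\omega x_j,\qquad\tilde w_{ji}=(1-\omega)x_j+\omega x_i . \tag{4.5}$$

Only the first value is stored. The Schur complement is $F_S=\Lambda_{ij}:=c_{ij}/(\omega(1-\omega))$.

*Cell steps.* For $S=W$ take $P=\{ji:i\in W\}$ and $H=L_{\Omega\Omega}+\operatorname{diag}(F_W-M_{WW},0)$. Eliminating $ji$ leaves an edge of weight $c_{ij}/\omega$ between $i$ and $ij$. Hence the Schur complement of $H$ on $W$ is $F_W$, and $H$ is a Stieltjes matrix satisfying (2.1). The same elimination gives

$$\tilde x_W=x_W+F_W^{-1}\Big(\sum_j\frac{c_{ij}}\omega w_{ij}-(Mx)_i\Big)_{i\in W},\qquad \tilde w_{ji}=(1-\tau)\tilde x_i+\tau w_{ij}. \tag{4.6}$$

Only $\tilde x_W$ is stored.

**LEMMA 4.2.** *Inequality (2.3) holds with $\hat\gamma=(1-\omega)\gamma/4$.*

*Proof.* Let $\psi=(x,w)$ and $u_{ij}=w_{ij}-(1-\omega)x_i-\omega x_j$. On a subdivided edge, the energy of $\psi$ is $c_{ij}(x_i-x_j)^2$ plus the energy of the function with values $0,u_{ji},u_{ij},0$. The latter is at least $\Lambda_{ij}\max\{u_{ij}^2,u_{ji}^2\}$. Therefore

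$$\|\psi\|_L^2\ge x^TAx+\tfrac12\sum\Lambda_{ij}u_{ij}^2, \tag{4.7}$$

where the sum runs over the ordered cut pairs.

Subtract a multiple of $e$ from $\psi$ so that $e^TFx=0$. Then $\gamma\|x\|_F^2\le x^TAx$. By convexity and $F\succeq\Delta/\omega$,

$$\sum\Lambda_{ij}\big((1-\omega)x_i+\omega x_j\big)^2\le\frac{x^T\Delta x}{\omega(1-\omega)}\le\frac{\|x\|_F^2}{1-\omega}.$$

Hence $\|\psi\|_{\widehat F}^2\le\frac3{1-\omega}\|x\|_F^2+2\sum\Lambda_{ij}u_{ij}^2$. Since $(1-\omega)\gamma\le1$, the lemma follows from (4.7). □

**The algorithm as a sequence of relaxations.** Start from $z(0)=(x(0),w)$ with $w_{ij}=(1-\omega)x_i(0)+\omega x_j(0)$. Pass from $z(k)$ to $z(k+1)$ in three stages.

(a) Perform the read $ij$ whenever the next update $k^+\ge k$ of the owner of $i$ satisfies $k^+-d(k^+,j)=k$.

(b) Perform the cell steps listed in update $k$.

(c) Perform every read $ij$ with $i\in U_{l(k)}$.

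Let $i\in U_{l(k)}$. The component $x_i$ is constant on $[p(k),k]$. By condition (ii), at stage (b) we therefore have $w_{ij}=(1-\omega)y_i+\omega y_j$. By (4.4) and (4.6), the cell steps coincide with (4.3). So the first part of $z(k)$ is $x(k)$.

Stage (c) does not affect the iterates. Stages (b) and (c) ensure that each round is a complete sequence of relaxations.

Let $I_t$ be the smallest closed interval containing all $x_i(k)$ with $k\ge k_t$, and let $2D_t$ be its length. The relaxations are stochastic, so $D_0=\operatorname{dist}(x(0))$.

**LEMMA 4.3.** *From time $k_{t+1}$ on, all components of the state lie in $I_t$, and every relaxation has defect at most $2(1-\beta)D_t$.*

*Proof.* Every read is performed between the times $k_t$ and $k_{t+1}$. From then on, each stored $w_{ij}$ has the form $(1-\omega)x_i(s)+\omega x_j(s)$ with $s\ge k_t$. This gives the first assertion, since the relaxations are stochastic.

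Consider a relaxation at time $k\ge k_{t+1}$ with $ji\in P$. It is either the read $ij$ or a cell step of the owner of $i$. The owner of $j$ performed stage (c) after its last update. Hence

$$w_{ji}=(1-\omega)x_j(k)+\omega x_i(s'),$$

where $k_t\le s'\le k$ and $x_j$ has not changed since time $s'$.

For the read $ij$, (4.5) shows that the defect is at most $2\omega D_t\le2(1-\beta)D_t$.

For a cell step, (4.6) gives

$$\tilde w_{ji}=(1-\tau)\tilde x_i+\tau(1-\omega)x_i(k)+(1-\omega)x_j(s),\qquad p(k)\le s\le k .$$

If $s'\le s$, then $x_j(s)=x_j(k)$. If $s<s'$, then $x_i(s')=x_i(k)$. In either case $w_{ji}$ and $\tilde w_{ji}$ are convex combinations of points of $I_t$ that share one point. That point has weight at least $\beta$ in both, because $\tau(1-\omega)=\beta/\omega$. So they differ by at most $2(1-\beta)D_t$. □

**LEMMA 4.4.** *For $0<\theta\le1/8$ and all $t$, $\ D_t\le(3\zeta\chi)^{\theta/2}\,|z(k_t)|_\theta$.*

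*Proof.* We first bound $M^{-1}$. Let $x$ be supported in $U_l$, and let $i\in U_l$ and $j\notin U_l$. Then

$$x^TMx\ge x^TAx\ge\lambda(x_i-x_j)^2/2=\lambda x_i^2/2 .$$

So the diagonal entries of $M^{-1}$, and hence all its entries, are at most $2/\lambda$.

Each component of $x(k)$, $k\ge k_t$, equals $\pi^Tz(k_t)$ for a probability vector $\pi$ determined by the relaxations. We claim that

$$\pi_{ij}\le\frac{2c_{ij}}{\omega\lambda}\le\frac{\Lambda_{ij}}\lambda. \tag{4.8}$$

To see this, apply the relaxations from time $k_t$ on to the unit vector of the node $ij$. All other components remain zero until the next update by the owner of $i$. If $ij$ is read before that update, the whole vector vanishes. Otherwise, note that the cell steps (4.6) of this update are monotone and fix $(c_{ij}/\omega)M^{-1}e_i\ge0$. So the first part of the state stays below this vector. Stage (c) then overwrites $w_{ij}$, after which all components are at most $2c_{ij}/(\omega\lambda)$ and remain so. This proves (4.8).

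Let $h$ be the difference of two such vectors $\pi$. In the notation of (4.7), $h^T\psi=\bar h^Tx+\sum h_{ij}u_{ij}$, where $\bar h$ is a difference of two probability vectors in $\mathbb R^n$. By (4.7) and (4.8),

$$\|h\|_*^2\le\bar h^TA^+\bar h+2\sum\frac{h_{ij}^2}{\Lambda_{ij}}\le\frac2\lambda+\frac4\lambda\le12\zeta\chi .$$

Since $\|h\|_1\le2$, we get $J(h)\le2(3\zeta\chi)^{\theta/2}$. The lemma follows on taking the supremum of $h^Tz(k_t)$ over all such $h$. □

*Proof of Theorem 4.1.* Put

$$\varepsilon=\frac\beta4,\qquad\theta=\frac{\beta}{4\log(3\zeta\chi)},\qquad\nu=\Big\lceil\frac{512\log(3\zeta\chi)}{\beta\gamma}\Big\rceil ,$$

with natural logarithms. Then $\theta\le\beta/4<1/8$ and $\min\{\varepsilon,\hat\gamma\}\ge\beta\gamma/8$.

Fix $t$. For every $m\ge(1-\beta/2)D_t$,

$$(1-\theta-\varepsilon)m\ge(1-\beta/2)^2D_t\ge(1-\beta)D_t .$$

By Lemma 4.3, the defect hypothesis of Theorem 2.3 holds for all such $m$ from time $k_{t+1}$ on. The same lemma and (2.4) give $|z(k_{t+1})|_\theta\le D_t$. Applying Theorem 2.3 to $\nu$ successive rounds, we find

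$$|z(k_{t+1+\nu})|_\theta\le\max\Big\{\Big(1-\frac{\theta\beta\gamma}{128}\Big)^\nu,\ 1-\frac\beta2\Big\}D_t=\Big(1-\frac\beta2\Big)D_t . \tag{4.9}$$

The equality holds because the first entry of the maximum is at most $\exp(-\beta)\le1-\beta/2$. By Lemma 4.4,

$$D_{t+1+\nu}\le\exp(\beta/8)\,(1-\beta/2)D_t\le\exp(-3\beta/8)\,D_t .$$

Thus $D_t$ is at least halved every $\lceil2/\beta\rceil(\nu+1)$ rounds. Since $\gamma\le2$ and $\chi\ge1$, this number is at most $C\gamma^{-1}\log2\chi$, with $C$ depending only on $\tau$.

The nested intervals $I_t$ therefore shrink to a point $\alpha$. Put $x^*=\alpha e$. For $k\ge k_t$ we have $\operatorname{dist}(x(k))\le D_t$ and $\|x(k)-x^*\|_\infty\le2D_t$. ∎

## 5. Diagonally dominant matrices with arbitrary signs

For a nonsingular system with iteration matrix $T$, the classical asynchronous rate is $\rho(|T|)$ [3, 10]. This can be far worse than $\rho(T)$. For example, let $A=(n-2)I+ee^T$ with $n\ge3$. The Jacobi method with a fixed damping factor then has $\rho(|T|)=1$, whereas its spectral gap is bounded below independently of $n$. Under condition (ii), the spectral gap controls the convergence time.

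**THEOREM 5.1.** *Let $A$ be symmetric, irreducible, and nonsingular, of order $n\ge2$, with $a_{ii}\ge\sum_{j\ne i}|a_{ij}|$. Let $0<\sigma<1$, and put*

$$\gamma=\sigma\lambda_{\min}\big(\operatorname{diag}(A)^{-1}A\big),\qquad\chi=\operatorname{tr}A/\lambda_{\min}(A).$$

*Consider the asynchronous iteration $x_i\leftarrow x_i+\sigma(b-Ay)_i/a_{ii}$, with one component per processor, under conditions (i) and (ii) of Theorem 4.1. Then*

$$\|x(k)-A^{-1}b\|_\infty\le2^{-s}\|x(0)-A^{-1}b\|_\infty\qquad\text{for }k\ge k_{sK},$$

*where $K=\lceil C\gamma^{-1}\log2\chi\rceil$ and $C$ depends only on $\sigma$.*

*Proof.* We may take $b=0$. We use the standard double cover, due to Gremban, with nodes $i^+$ and $i^-$. For $i\ne j$, join $i^\pm$ to $j^\pm$ if $a_{ij}<0$ and to $j^\mp$ if $a_{ij}>0$, with weight $|a_{ij}|$. Join $i^+$ to $i^-$ with weight $\frac12(a_{ii}-\sum_{j\ne i}|a_{ij}|)$.

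Call a vector *odd* if exchanging the superscripts changes its sign. The matrix $\mathcal A$ of the cover maps $(x,-x)$ to $(Ax,-Ax)$. The cover is connected, since otherwise its two components would yield an odd null vector. So $\mathcal A$ is a Laplacian.

Let processor $i$ own the single cell $\{i^+,i^-\}$, with $F_W=(a_{ii}/\sigma)I$, and take $\tau=\min\{1/2,1/\sigma-1\}$. Then $F_W-M_{WW}$ is nonnegative and diagonally dominant, so (4.2) holds. With one inner step and equal delays for $j^+$ and $j^-$, the algorithm of section 4 produces the vectors $(x(k),-x(k))$.

In the subdivided graph, merge each read with its mirror image into one relaxation. The two act on different edges, so nothing else changes. All relaxations now commute with the exchange.

The minimizer in Lemma 2.1 is unique, so $h'$ is odd whenever $h$ is odd. The separation argument in Lemma 2.2 can be carried out in the space of odd vectors, where the two support functions are unchanged. Hence Theorem 2.3 holds with $|\cdot|_\theta$ defined by odd $h$ only, provided that (2.3) holds for odd $\psi$. For odd $\psi$, the proof of Lemma 4.2 applies with the present $\gamma$.

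Lemma 4.3 is unchanged, and now $D_t=\sup_{k\ge k_t}\|x(k)\|_\infty$. We obtain (4.9). By the first assertion of Theorem 2.3, the same bound holds for $|z(k)|_\theta$ at all later times.

It remains to replace Lemma 4.4. We have $1/2=\operatorname{tr}L\le2\zeta\operatorname{tr}A$. For $h=e_{i^+}-e_{i^-}$, (4.7) gives

$$\|h\|_*^2\le2(A^{-1})_{ii}\le8\zeta\chi .$$

Hence $\|x(k)\|_\infty\le(3\zeta\chi)^{\theta/2}|z(k)|_\theta$, and the proof ends as before. ∎

## 6. The hypotheses and the form of the bound

The examples below use point Jacobi with one component per processor and $\sigma=1/2$. Some damping is needed, since undamped synchronous Jacobi for a Laplacian of order two merely exchanges the components.

*Example 1* (condition (ii); see [5, Chapter 7]). Let $n=2$. In phase $p=1,2,\dots$, let each processor update $p+1$ times, always using the value that the other component had at the start of the phase. The phase multiplies $x_1-x_2$ by $-(1-2^{-p})$. So the iteration diverges unless $x_1(0)=x_2(0)$.

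*Example 2* (symmetry). Let $(Ax)_i=x_i-x_{i+1}$, with indices modulo 3, and let all delays be zero. The assignments $x_i\leftarrow x_{i+1}$, made in the order $1,2,3$, exchange $(0,1,0)^T$ and $(1,0,1)^T$. Replace the $p$th assignment by $p+2$ damped updates of the same component. The accumulated deviation from the periodic orbit is at most $\sum_{p\ge1}2^{-p-2}=1/4$. So the iteration diverges, although conditions (i) and (ii) hold.

Neither factor in $\gamma^{-1}\log2\chi$ can be omitted. The synchronous iteration is an admissible schedule with one round per step, and it has the eigenvalue $1-\gamma$. So it needs $\Omega(1/\gamma)$ rounds to halve the error. The next example shows that a nearly logarithmic factor is needed even when one synchronous step halves the error.

*Example 3.* Let $A=nI-ee^T$, so that $\gamma>1/2$ and $\chi=n-1$. Let $m\ge5$, $q=2m$, and $n=q^m$. Choose disjoint index sets $S_1,\dots,S_m$ with $|S_t|=q^{m-t}$, and let $x(0)$ be the indicator vector of $S_1$.

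In stage $t=1,\dots,m-2$, leave $S_t\cup S_{t+1}$ idle and sweep repeatedly over all other components, without delays. Suppose that $x$ has the constant values $u_t$ and $u_{t+1}$ on the two idle sets. Then the other components tend to

$$u_{t+2}=\frac{qu_t+u_{t+1}}{q+1}.$$

In this limit $|u_m-u_{m-1}|=(q/(q+1))^{m-2}>1/2$. By continuity, the error is also not halved when the stages are finite but long enough. Any three consecutive stages contain a round. Hence $\Omega(\log n/\log\log n)$ rounds are needed.

## 7. Conclusions

For irreducible symmetric singular M-matrices, the damped or shifted nonoverlapping methods of section 4 converge under arbitrarily large delays and arbitrarily unequal speeds, provided that no processor stops and each reads after its previous write. They reduce the error by $2^{-s}$ within $O(s\gamma^{-1}\log2\chi)$ rounds. The proof combines a seminorm in which complete sequences of relaxations contract, regardless of their length, with a representation of outdated data as values on a subdivided graph.

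Two questions are left open. We do not know whether a similar bound holds when several processors write to the same component. We also do not know whether, in the presence of delays, the bound can be improved to $O(\gamma^{-1}(s+\log\chi))$, which is what Theorem 3.1 gives for Gauss–Seidel relaxation without delays.
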